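# Learning Flat Nonlinear Systems From One Noisy Trajectory: A Nearly Parametric Rate for Gaussian-Type Kernels and an Exponential Barrier for Lipschitz Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper studies how much data nonlinear data-driven prediction needs when the outputs carry measurement noise of a fixed level. We first consider flat systems whose input gain is triangular and globally bounded above and below, and whose dynamics belong to an infinite-dimensional class that contains the Gaussian, exponential, and polynomial kernel spaces. We assume one bounded trajectory, a recorded input dither of arbitrarily small amplitude, and sub-Gaussian noise of known law. We show that a linear program then yields a predictor with error $T^{-1/2+o(1)}$ on every compact set, where $T$ is the data length. No contraction or mixing is required. The exponent is optimal for Gaussian noise and carries over to finite-horizon optimal control, up to the error in the initial trajectory. We then show that no polynomial rate is possible for Lipschitz dynamics. For a scalar, deterministic, fully actuated system with unknown initial state and Gaussian measurement noise, prediction accuracy $\varepsilon$ requires $\exp(\Omega(1/\varepsilon))$ samples in the worst case, under every open-loop or feedback experiment.

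**Index Terms**—Data-driven control, errors in variables, kernel methods, nonlinear systems, sample complexity.

## I. Introduction

Data-driven predictive control rests on the idea that one experiment can stand in for a model. For controllable linear systems, the Fundamental Lemma [1] makes this precise: a persistently exciting input, however small, produces data from which all trajectories can be recovered. Data-enabled predictive control (DeePC) [2] builds on this fact.

Huang, Lygeros, and Dörfler [3] extended DeePC to nonlinear systems through kernels. They addressed the central difficulty that measurement noise enters the Gram matrix, and bounded the realized cost by a robustified optimal cost plus an assumed prediction error. Liu et al. [4] proved practical closed-loop stability of a related scheme, in terms of a bound that aggregates noise and model mismatch. Neither guarantee shows that more data removes the effect of a fixed noise level. Nonlinear fundamental lemmas are available for flat systems [5], finite-dimensional kernels [6], and product Hilbert spaces [7], but they describe exact data.

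Statistical results do not close this gap. The single-trajectory rates in [8], [9] use exact regressors. Noisy regressors lead to errors-in-variables regression, where rates are governed by deconvolution and can be logarithmic [10], [11]. Bias compensation is well developed for finitely many parameters [12]–[14]. Instrumental variables identify polynomial and more general errors-in-variables models [15], [16], and have been used in linear DeePC [17]. On the negative side, the lower bounds of [10] concern passively sampled regressors, and the impossibility results of [18] concern denoising an autonomous orbit. Neither limits an experimenter who can steer the system.

In this paper, we prove two complementary results.

1. **Gaussian-type kernels (Theorem III.2).** Consider a flat system with triangular, globally bounded and nonvanishing input gain. One bounded, dithered trajectory with known sub-Gaussian noise determines its dynamics on every compact set at the rate $T^{-1/2+o(1)}$. Thus noisy regressors, infinitely many parameters, and extrapolation beyond the data together cost nothing in the exponent. Corollary III.3 gives the corresponding control guarantee.
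2. **Lipschitz dynamics (Theorem IV.1).** Consider an integrator with unknown Lipschitz drift, unknown initial state, and Gaussian measurement noise. The worst-case prediction error is at least of order $1/\log T$, even with arbitrary feedback and unbounded inputs.

To our knowledge, both results are new. The first combines bias compensation and instruments, as in [12], [15], with a new excitation inequality (Proposition III.1). The inequality shows that a model error of degree $d$ is detected by instruments whose degree in the noisy variables is an arbitrarily small fraction of $d$. Its proof borrows the maximal-term idea of Wiman–Valiron theory [19] and extrapolation by polynomial truncation, as in [20]. The second result uses deterministic diffusion [21], the Lasota–Yorke inequality [22], and a maximally flat polynomial familiar from wavelet theory [23].

Section II introduces the system class and the debiased features. Section III presents the predictor and its guarantees. Section IV proves the lower bound. Section V gives two examples, and Section VI concludes.

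## Notation

We write $[n]=\{1,\dots,n\}$ and $I_d=\{0,\dots,\lfloor d\rfloor\}^n$. For a multi-index $\alpha$, let $z^\alpha=\prod_j z_j^{\alpha_j}$, $|\alpha|=\sum_j\alpha_j$, and $\alpha!=\prod_j\alpha_j!$. The operator $\mathrm{col}$ stacks vectors, and $\|x\|_Q^2=x^\top Qx$. For a function on $\mathbb R$, $\|\cdot\|_1$ is its $L^1$ norm and $\mathrm{Var}$ is its total variation. The letter $C$ denotes constants that may change from line to line. They depend only on the parameters in the assumptions and in the statement at hand, and never on $T$, on the degree $d$, or on the particular system.

## II. Kernel-Based Predictors and Noisy Data

### A. System class and experiment

Consider the system
$$
y_{t+1}=F(y_{t-\ell+1},\dots,y_t,u_t)+v_t,\qquad \hat y_t=y_t+w_t, \tag{1}
$$
where $u_t,y_t\in\mathbb R^p$, the lag $\ell$ is known, $v_t$ is process noise, and $\hat y_t$ is the measured output. Let $n=p(\ell+1)$ be the number of scalar arguments of $F$.

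**Assumption 1.** There are constants $M,A>0$ and $b\ge1$ such that:

(a) Each component of $F$ is a power series $\sum_\alpha F_\alpha z^\alpha$ with $|F_\alpha|\le MA^{|\alpha|}/\sqrt{\alpha!}$.

(b) At every point of $\mathbb R^n$, the matrix $\partial F/\partial u$ is lower triangular, and its diagonal entries have modulus in $[1/b,b]$.

Part (b) makes $y$ a flat output. For $p=1$, it says only that the input gain is bounded above and below.

Part (a) covers the three kernels tested in [3]. The reproducing kernel Hilbert space (RKHS) of the exponential kernel $\exp(z^\top z'/s^2)$ has squared norm $\sum_\alpha F_\alpha^2\,\alpha!\,s^{2|\alpha|}$, so its balls satisfy (a). Property (a) is preserved, with new constants, by sums and products. For products, use $\sum_{\gamma\le\alpha}\binom{\alpha}{\gamma}^{1/2}\le2^{|\alpha|}$. It also holds for polynomials and for $\exp(-\|z\|^2/2s^2)$. Multiplying the exponential RKHS by this last function gives the Gaussian RKHS [24].

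**Assumption 2.** The entries of the vectors $w_t$ are i.i.d. with a known law satisfying $\mathbb E\exp(\lambda w)\le\exp(\sigma^2\lambda^2/2)$ for all $\lambda\in\mathbb R$. The vectors $v_t$ are i.i.d. with zero mean and $\|v_t\|_\infty\le R$. Their law may be unknown, and $v_t=0$ is allowed.

The experiment has length $T=H(\ell+1)$ and consists of $H$ blocks. Block $k\in\{0,\dots,H-1\}$ starts at time $s=k(\ell+1)$ and applies
$$
\mathrm{col}(u_s,\dots,u_{s+\ell})=\kappa_k+ae_k. \tag{2}
$$
The dithers $e_k$ are recorded and are i.i.d. uniform on $[-1,1]^n$. Their amplitude $a>0$ is arbitrary. The vector $\kappa_k$ is any measurable function of the data available at time $s$. The choice $\kappa_k=0$ is ordinary white-noise excitation.

**Assumption 3.** The initial condition and the sequences $(w_t)$, $(v_t)$, $(e_k)$ are mutually independent. Almost surely, $\|y_t\|_\infty\le R$ and $\|\kappa_k\|_\infty\le R$ for all $t$ and $k$.

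The trajectory need not be stationary, and the system need not forget its initial condition. Block $k$ provides the regressor and the measured response
$$
z_k=\mathrm{col}(y_{s+1},\dots,y_{s+\ell},u_{s+\ell}),\qquad
\hat y_k^+=\hat y_{s+\ell+1}=F(z_k)+v_{s+\ell}+w_{s+\ell+1}.
$$
We write $\hat z_k$ for $z_k$ with measured outputs in place of true ones.

### B. Debiased features

The features of the kernels above are built from monomials. The following lemma removes their noise-induced bias. For Gaussian noise, one can use the classical scaled Hermite polynomials [12].

**Lemma II.1.** Under Assumption 2, there are functions $\chi_k:\mathbb R\to\mathbb R$, $k\ge0$, determined by the noise law, such that for $|y|\le R$,
$$
\mathbb E\chi_k(y+w)=y^k,\qquad \mathbb E\chi_k(y+w)^2\le C^kk!.
$$

*Proof.* Let $\chi_0=1$ and fix $k\ge1$. The function $m(\lambda)=\mathbb E\exp(\lambda w)$ is entire, with $m(0)=1$ and $|m(\lambda)|\le\exp(\sigma^2|\lambda|^2/2)$.

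We use the minimum modulus theorem [25, Ch. I, Thm. 11] in the following form. If $m$ is entire with $m(0)=1$, then
$$
\log|m(\lambda)|\ge-C_*\log\max_{|\lambda'|=4\mathrm er}|m(\lambda')|
$$
for all $|\lambda|\le2r$ outside a family of discs whose radii sum to at most $r/4$. Here $C_*$ is an absolute constant.

Take $r=\sqrt k$. Some circle $\Gamma_k$ centered at zero, with radius in $[\sqrt k,2\sqrt k]$, avoids the discs. On this circle, $|m|\ge C^{-k}$. Define
$$
\chi_k(\hat y)=\mathrm{Re}\,\frac{k!}{2\pi\mathrm i}\oint_{\Gamma_k}\frac{\exp(\lambda\hat y)}{m(\lambda)\lambda^{k+1}}\,d\lambda .
$$
Taking expectations cancels $m(\lambda)$, and Cauchy's formula gives $y^k$. Moreover,
$$
|\chi_k(\hat y)|\le C^kk!\,k^{-k/2}\exp(2\sqrt k|\hat y|).
$$
The second claim follows from $k!\le k^k$ and $\mathbb E\exp(4\sqrt k|y+w|)\le2\exp(4\sqrt kR+8\sigma^2k)$. ∎

For block $k$, we define the debiased features
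$$
\psi_{k,\alpha}=\prod_{j\le n-p}\chi_{\alpha_j}(\hat z_{k,j})\prod_{j>n-p}z_{k,j}^{\alpha_j}.
$$
Since $\kappa_k$ is fixed at time $s$, the noise in $\hat z_k$ is independent of $z_k$, of $e_k$, and of the past. Conditionally on these, $\psi_{k,\alpha}$ has mean $z_k^\alpha$ and second moment at most $C^{|\alpha|}\alpha!$.

## III. Predictive Control With Dither Instruments

### A. The predictor

Each output channel is estimated separately, so in the construction below $F$ and $\hat y_k^+$ denote one component. Let $d$ be the smallest integer with $d!\ge T$. Then $d=O(\log T/\log\log T)$, and hence $C^d=T^{o(1)}$ for every constant $C$.

We form a data matrix and a data vector, with rows indexed by $(\gamma,\beta)\in I_d\times I_{d^2}$ and columns by $\alpha\in I_d$:
$$
\hat\Psi_{(\gamma,\beta),\alpha}=\frac1{H\sqrt{\gamma!}}\sum_ke_k^\beta\,\psi_{k,\alpha+\gamma},\qquad
\hat Y_{(\gamma,\beta)}=\frac1{H\sqrt{\gamma!}}\sum_ke_k^\beta\,\psi_{k,\gamma}\,\hat y_k^+ .
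$$
The predictor is $\hat F(z)=\sum_{\alpha\in I_d}\hat\theta_\alpha z^\alpha$, where $\hat\theta$ solves the linear program
$$
\min_\theta\ \|\hat Y-\hat\Psi\theta\|_\infty\quad\text{s.t.}\quad|\theta_\alpha|\le MA^{|\alpha|}/\sqrt{\alpha!},\quad\alpha\in I_d. \tag{3}
$$
For fixed $n$, the size of (3) is polylogarithmic in $T$.

The rows with $\beta=0$ are the usual bias-compensated normal equations. Their instruments $z^\gamma$ must themselves be debiased, which costs a factor $\sqrt{d!}$ at degree $d$. Even in one variable, balancing the resulting bound $\sqrt{d!/T}$ against the truncation error $1/\sqrt{d!}$ gives only $T^{-1/4}$. The instruments $e^\beta$ are known exactly and carry no such cost. We show next that they can replace almost all of the degree in $z$.

Let $\xi_k=\mathrm{col}(y_{s-\ell+1},\dots,y_s,\kappa_k,v_s,\dots,v_{s+\ell-1})$, which lies in the cube $\Xi=[-R,R]^{n+2p\ell}$. Iterating (1) and (2) gives $z_k=\Phi(\xi_k,e_k)$, where $\Phi(\xi,e)$ is defined for all $\xi\in\Xi$ and $e\in\mathbb C^n$. For a probability measure $\mu$ on $\Xi$, let
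$$
\langle g\rangle_\beta=\int_\Xi\int_{[-1,1]^n}e^\beta\,g(\Phi(\xi,e))\,de\,d\mu(\xi),
$$
where $de$ is the uniform probability measure.

**Proposition III.1 (Excitation inequality).** Let Assumption 1 hold and let $\eta\in(0,1)$. There are constants $C$ and $d_0$ such that, for every $d\ge d_0$, every probability measure $\mu$ on $\Xi$, and every real polynomial $h=\sum_{\alpha\in I_d}h_\alpha z^\alpha$,
$$
\max_\alpha|h_\alpha|\le C^d\max_{\gamma\in I_{\eta d},\ \beta\in I_{d^2}}|\langle hz^\gamma\rangle_\beta|. \tag{4}
$$

*Proof.* See Appendix A. ∎

This result plays the role of the rank condition in the Fundamental Lemma. The excitation is imposed on the input alone, and the distribution $\mu$ of the hidden initial conditions is arbitrary.

The proof has three ingredients. Analyticity lets a small dither simulate very large inputs. At a suitable large scale, $h$ is dominated by a narrow window of monomials. Such a window is detected by an instrument of low degree.

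### B. Performance guarantees

**Theorem III.2.** Let Assumptions 1–3 hold. For every $\eta>0$ and every compact set $\mathcal Z\subset\mathbb R^n$, there is a constant $C$, depending only on $\eta,\mathcal Z,\ell,p,M,A,b,\sigma,R,a$, such that the predictor (3) satisfies
$$
\mathbb E\sup_{z\in\mathcal Z}|\hat F(z)-F(z)|\le C\,T^{-1/2+\eta}. \tag{5}
$$

*Proof.* We may assume $\eta<1$. The coefficient bounds make $F$ and $\hat F$ uniformly bounded on $\mathcal Z$, so we may also assume that $T$ is large.

Let $\mathcal G_k$ be generated by the initial condition, the $w_t$ with $t\le s$, the $v_t$ with $t<s$, and $e_0,\dots,e_{k-1}$. Let $\mu$ be the average over $k$ of the conditional laws of $\xi_k$ given $\mathcal G_k$. This is a random probability measure on $\Xi$. Replacing each summand of $\hat\Psi$ and $\hat Y$ by its conditional expectation given $\mathcal G_k$ yields
$$
\bar\Psi_{(\gamma,\beta),\alpha}=\frac{\langle z^{\alpha+\gamma}\rangle_\beta}{\sqrt{\gamma!}},\qquad
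\bar Y_{(\gamma,\beta)}=\frac{\langle Fz^\gamma\rangle_\beta}{\sqrt{\gamma!}}.
$$

The $k$th summand is $\mathcal G_{k+1}$-measurable, so the errors are averages of martingale differences. Lemma II.1 and the inequality $(\alpha+\gamma)!\le2^{|\alpha+\gamma|}\alpha!\gamma!$ give
$$
\mathbb E|(\hat\Psi-\bar\Psi)_{(\gamma,\beta),\alpha}|\le C^d\sqrt{\alpha!/T},\qquad
\mathbb E|(\hat Y-\bar Y)_{(\gamma,\beta)}|\le C^d/\sqrt T .
$$
The constraint in (3) cancels the factor $\sqrt{\alpha!}$, and the number of entries is polynomial in $d$. Therefore
$$
Z:=\sup_{\theta\text{ feasible}}\|(\hat Y-\hat\Psi\theta)-(\bar Y-\bar\Psi\theta)\|_\infty
\quad\text{satisfies}\quad\mathbb EZ\le C^d/\sqrt T .
$$

Let $\theta^\circ=(F_\alpha)_{\alpha\in I_d}$, which is feasible, and let $F^\circ$ be the corresponding polynomial. By Assumption 1(a), on any fixed compact set,
$$
|F-F^\circ|\le C^d/\sqrt{d!}\le C^d/\sqrt T. \tag{6}
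$$
Hence $\|\bar Y-\bar\Psi\theta^\circ\|_\infty\le C^d/\sqrt T$. The optimality of $\hat\theta$ then implies
$$
\|\bar\Psi(\theta^\circ-\hat\theta)\|_\infty\le2Z+2\|\bar Y-\bar\Psi\theta^\circ\|_\infty\le2Z+C^d/\sqrt T. \tag{7}
$$

The entries of $\bar\Psi(\theta^\circ-\hat\theta)$ are $\langle hz^\gamma\rangle_\beta/\sqrt{\gamma!}$, with $h=F^\circ-\hat F$. Proposition III.1 holds for all $\mu$ and $h$, so we can apply it to each realization, with $\eta/n$ in place of $\eta$. Since $(j!)^{1/j}$ increases with $j$, every $\gamma\in I_{\eta d/n}$ satisfies $\gamma!\le(d!)^\eta\le(dT)^\eta$. Combining (4) and (7), we obtain
$$
\mathbb E\|\theta^\circ-\hat\theta\|_\infty\le C^d\,T^{-1/2+\eta/2}.
$$
Passing from coefficients to values on $\mathcal Z$ costs another factor $C^d$. The claim follows from (6) and $C^d=T^{o(1)}$. ∎

The predictor does not depend on $\eta$, and $\mathcal Z$ may be much larger than the region visited in the experiment. The exponent $1/2$ cannot be improved under Gaussian noise. Indeed, for $F=u+c$ and $v_t=0$, estimating $c$ amounts to estimating a Gaussian mean from $T$ samples. The constant in (5) grows very quickly as $\eta\to0$, so the theorem determines the asymptotic rate and is not a practical finite-sample bound.

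We now turn to control, with $v_t=0$ during operation. Fix a horizon $N$, a compact set $\mathcal X$ of initial trajectories, and a compact set $\mathcal U$ of input sequences. From $M$ and $A$, compute a bound $R'$ on the entries of these sets and of all outputs they generate within $N$ steps.

Given a measured initial trajectory $\hat y_{\rm ini}\in\mathcal X$, let $y_{\rm prd}$ be obtained by iterating $\hat F$ and clipping each output to $[-R',R']$. Let $y_{\rm sys}$ be the true response from $y_{\rm ini}\in\mathcal X$. For a continuous input cost $c_u$ and a reference $r$, define, following [3],
$$
c_{\rm opt}(u)=c_u(u)+\|y_{\rm prd}-r\|_Q,\qquad c_{\rm realized}(u)=c_u(u)+\|y_{\rm sys}-r\|_Q .
$$

**Corollary III.3.** Let Assumptions 1–3 hold and let $\eta>0$. There is a constant $C$ such that, for every $\delta\in(0,1)$, the following holds with probability at least $1-\delta$. For all $y_{\rm ini},\hat y_{\rm ini}\in\mathcal X$, all $u\in\mathcal U$, and all $r$,
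$$
|c_{\rm realized}(u)-c_{\rm opt}(u)|\le\beta_T:=C\big(\delta^{-1}T^{-1/2+\eta}+\|\hat y_{\rm ini}-y_{\rm ini}\|\big).
$$
In particular, a global minimizer of $c_{\rm opt}$ over $\mathcal U$ has realized cost within $2\beta_T$ of the true optimum.

*Proof.* Apply Theorem III.2 and Markov's inequality to all channels, with $\mathcal Z=[-R',R']^n$. On this cube, $F$ is Lipschitz with a constant determined by $M$, $A$, $n$, and $R'$. Clipping cannot increase the distance to a true output. Induction over the $N$ steps gives
$$
\|y_{\rm prd}-y_{\rm sys}\|_Q\le C\Big(\sup_{\mathcal Z}\|\hat F-F\|+\|\hat y_{\rm ini}-y_{\rm ini}\|\Big).
$$
Both claims follow from the triangle inequality. ∎

The noise in the offline data therefore leaves no error floor. Only the online error in the initial trajectory remains. As in [3], the minimization over $u$ is in general nonconvex.

## IV. A Lower Bound for Lipschitz Systems

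The Gaussian kernel can approximate any continuous function on a compact set. One might therefore expect a polynomial rate for general Lipschitz dynamics, at least with a well-designed experiment. This section shows that no such rate exists.

### A. Statement of the lower bound

Consider an integrator with unknown drift and no process noise:
$$
y_{t+1}=y_t+f(y_t)+u_t,\qquad\hat y_t=y_t+w_t,\qquad y_t,u_t\in\mathbb R. \tag{8}
$$

**Assumption 4.** The $w_t$ are i.i.d. with a known smooth density $\varphi_w$. For some $\nu\ge1$ and $\sigma_0>0$, it satisfies $\|\varphi_w^{(i)}\|_1\le(i!)^\nu\sigma_0^{-i}$ for all $i\ge0$.

Gaussian noise satisfies this with $\nu=1$ and $\sigma_0$ equal to its standard deviation. For any $\nu>1$, so does the bounded noise
$$
w=\sigma_0\sum_{j\ge1}j^{-\nu}U_j,\qquad U_j\text{ i.i.d. uniform on }[-1,1]. \tag{9}
$$
To see this, place one derivative on each of the first $i$ convolution factors of its density.

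Let $\mathcal L$ be the set of $21$-Lipschitz functions $f$ with $|f|\le\sigma_0$. An *experiment* chooses each $u_t$ as an arbitrary measurable, possibly randomized, function of $\hat y_0,\dots,\hat y_t$.

**Theorem IV.1.** Let Assumption 4 hold, let $T\ge1$, and set $q=\lceil2\log_2(16T)\rceil$. For every experiment and every estimate $\hat f$ of $f(0)$ based on $T$ measurements, there are $f\in\mathcal L$ and $y_0\in[-\sigma_0,\sigma_0]$ such that
$$
\mathbb P\big(|\hat f-f(0)|\ge\sigma_0q^{-\nu}\big)\ge1/4 .
$$

Accuracy $\varepsilon$ with probability above $3/4$ thus requires $T\ge\frac1{23}\,2^{(\sigma_0/\varepsilon)^{1/\nu}/2}$. With Gaussian noise, $10^9$ samples cannot guarantee an error below $\sigma_0/68$. The same bound applies to the control task of holding the output at zero for one step from the exactly known state $y=0$, whose error is $|f(0)+u|$.

### B. Proof of the lower bound

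Set $\Delta=\sigma_0/(4q^\nu)$ and consider the two drifts
$$
f_\iota(y)=21\Delta\,\mathrm{dist}(y/\Delta-\iota/2,\mathbb Z),\qquad\iota\in\{0,1\}.
$$
Since $q\ge8$, both belong to $\mathcal L$. They satisfy $f_1(0)-f_0(0)=21\Delta/2>2\sigma_0q^{-\nu}$.

Under hypothesis $\iota$, put $x_t=y_t/\Delta-\iota/2$ and $o_t=\hat y_t/\Delta$. Then
$$
x_{t+1}=g(x_t)+u_t/\Delta,\qquad o_t=x_t+\iota/2+w_t/\Delta,
$$
where $g(x)=x+21\,\mathrm{dist}(x,\mathbb Z)$. In these coordinates, the hypotheses differ only by a sensor offset of $1/2$. We show that the chaotic diffusion generated by $g$ hides this offset.

Let $\varphi$ be the density of $w_t/\Delta$, and let $c_i=\|\varphi^{(i)}\|_1\le(i!)^\nu(4q^\nu)^{-i}$. For $i\le j\le q$ we have $\binom jic_i\le4^{-i}$, and so
$$
\sum_{i=0}^j\binom jic_i\,2^{-(j-i)}\le2\cdot2^{-j},\qquad0\le j\le q. \tag{10}
$$

We use the following operators on integrable functions $\rho$ of bounded variation:
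$$
(\mathcal S\rho)(x)=\rho(x-1),\qquad\mathcal D=I-\mathcal S,
$$
$$
(\mathcal P\rho)(x')=\sum_{x:\,g(x)=x'}\frac{\rho(x)}{|g'(x)|},\qquad
(\mathcal O^\iota_o\rho)(x)=\varphi(o-x-\iota/2)\,\rho(x).
$$
The last two are the prediction and measurement updates of the unnormalized Bayes filter. Since $g(x+1)=g(x)+1$, the operator $\mathcal P$ commutes with $\mathcal D$.

Define $|\rho|_0=\|\rho\|_1$ and $|\rho|_j=\mathrm{Var}(\mathcal D^{j-1}\rho)$ for $j\ge1$. These seminorms satisfy $\|\mathcal D^j\rho\|_1\le|\rho|_j$. They are translation invariant, which is why the choice of inputs will play no role.

**Lemma IV.2.** For $j\ge1$,
$$
|\mathcal P\rho|_j\le\frac{2|\rho|_j+4|\rho|_{j-1}}{20},\qquad
\int|\mathcal O^0_o\rho|_j\,do\le\sum_{i=0}^j\binom jic_i\,|\rho|_{j-i}.
$$

*Proof.* The first bound is the argument of [22]. On each interval $K=(k/2,(k+1)/2)$, the map $g$ is affine with slope of modulus at least $20$. The moduli of the two boundary values of $\rho$ on $K$ sum to at most $\mathrm{Var}_K\rho+4\int_K|\rho|$. Hence
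$$
\mathrm{Var}(\mathcal P\rho)\le\frac1{20}\sum_K\mathrm{Var}(1_K\rho)\le\frac{2\,\mathrm{Var}\rho+4\|\rho\|_1}{20}.
$$
Apply this to $\mathcal D^{j-1}\rho$.

For the second bound, let $\phi(x)=\varphi(o-x)$. The discrete Leibniz rule gives
$$
\mathcal D^{j-1}(\phi\rho)=\sum_{i=0}^{j-1}\binom{j-1}i(\mathcal D^i\phi)(\mathcal S^i\mathcal D^{j-1-i}\rho).
$$
For every $x$, we have $\int|\mathcal D^i\phi(x)|\,do\le c_i$ and $\int|(\mathcal D^i\phi)'(x)|\,do\le c_{i+1}$. By the product rule, the variation of the $i$th product, integrated over $o$, is at most $c_i|\rho|_{j-i}+c_{i+1}|\rho|_{j-1-i}$. Pascal's identity completes the proof. ∎

Next, we construct an operator that nearly converts the filter of one hypothesis into that of the other. Let $r_j=\binom{2j}j4^{-j}$ be the Taylor coefficients of $(1-z)^{-1/2}$, and set
$$
\mathcal R=\sum_{j=0}^qr_j\mathcal D^j .
$$
This operator imitates a shift by one half using integer shifts only. It commutes with $\mathcal P$ and with translations, and it preserves integrals.

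**Lemma IV.3.** It holds that
$$
\int\|(\mathcal O^1_o\mathcal R-\mathcal R\mathcal O^0_o)\rho\|_1\,do\le(2q+1)\sum_{i=0}^q\binom qic_i\,|\rho|_{q-i}.
$$

*Proof.* Let $\Pi(z)=z\sum_{j\le q}r_j(1-z^2)^j=\sum_k\Pi_kz^{2k+1}$, so that $\mathcal R=\sum_k\Pi_k\mathcal S^k$. Since $(2j+1)r_j=(2j+2)r_{j+1}$, the derivative telescopes to
$$
\Pi'(z)=(2q+1)r_q(1-z^2)^q .
$$

Change variables from $(x,o)$ to $x'=x+1/2$ and $w=o-x-1/2$. Let $\mathcal A$ replace $x'$ by $x'-1/2$, and let $\mathcal E$ replace $w$ by $w+1/2$. These are commuting isometries of $L^1(\mathbb R^2)$, and
$$
\mathcal O_o^1\mathcal R\rho=\sum_k\Pi_k\,\rho(x'-k-\tfrac12)\,\varphi(w)=\Pi(\mathcal A)(\rho\otimes\varphi),
$$
$$
\mathcal R\mathcal O_o^0\rho=\sum_k\Pi_k\,\rho(x'-k-\tfrac12)\,\varphi(w+k+\tfrac12)=\Pi(\mathcal A\mathcal E)(\rho\otimes\varphi).
$$
Put $\mathcal W_s=(1-s)I+s\mathcal E$. Integrating the derivative of $s\mapsto\Pi(\mathcal A\mathcal W_s)$ and using $\mathcal A^2=\mathcal S$, we obtain
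$$
\Pi(\mathcal A\mathcal E)-\Pi(\mathcal A)=(2q+1)r_q\,\mathcal A(\mathcal E-I)\int_0^1\big[\mathcal D+\mathcal S(I-\mathcal W_s^2)\big]^q\,ds .
$$
The operator $\mathcal W_s^2$ averages shifts of length at most one, so $\|(I-\mathcal W_s^2)^i\varphi\|_1\le c_i$. The claim follows by expanding the $q$th power and using $\|\mathcal E-I\|\le2$ and $r_q\le1/2$. ∎

*Proof of Theorem IV.1.* Under both hypotheses, draw $x_0$ from the density $\rho_0$ obtained by convolving $q$ uniform densities on $[-2,2]$. Then $|y_0|\le\Delta(2q+1/2)\le\sigma_0$. Each factor has variation $1/2$, so $|\rho_0|_j\le2^{-j}$ for $j\le q$.

Condition on the randomization of the experiment. For each observation sequence $o=(o_0,\dots,o_{T-1})$, the inputs are then fixed and are the same under both hypotheses. Let $\mathcal M_t^\iota$ be $\mathcal P\mathcal O^\iota_{o_t}$ followed by translation by $u_t/\Delta$. This operator depends only on $o_0,\dots,o_t$ and satisfies
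$$
\int\|\mathcal M_t^\iota\rho\|_1\,do_t\le\|\rho\|_1. \tag{11}
$$
The density of the observations under hypothesis $\iota$ is $L_\iota(o)=\int\mathcal M_{T-1}^\iota\cdots\mathcal M_0^\iota\rho_0\,dx$.

Let $\rho_t=\mathcal M^0_{t-1}\cdots\mathcal M^0_0\rho_0$. We claim that for all $t$,
$$
\int|\rho_t|_j\,do_0\cdots do_{t-1}\le2^{-j},\qquad0\le j\le q. \tag{12}
$$
This holds for $t=0$, and for $j=0$ it follows from (11). Suppose it holds at time $t$. By Lemma IV.2 and (10), the measurement update increases each bound by a factor of at most two. The prediction update then gives $(2\cdot2+4\cdot4)2^{-j}/20=2^{-j}$, and the translation changes nothing. This proves (12).

Now use the telescoping identity
$$
\begin{aligned}
\mathcal M^1_{T-1}\cdots\mathcal M^1_0\rho_0-\mathcal R\rho_T
={}&\mathcal M^1_{T-1}\cdots\mathcal M^1_0(\rho_0-\mathcal R\rho_0)\\
&+\sum_{t=0}^{T-1}\mathcal M^1_{T-1}\cdots\mathcal M^1_{t+1}(\mathcal M^1_t\mathcal R-\mathcal R\mathcal M^0_t)\rho_t .
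\end{aligned}
$$
The left side integrates over $x$ to $L_1(o)-L_0(o)$. We bound the right side by integrating over the observations in reverse order. Since $\mathcal R$ commutes with $\mathcal P$ and translations, Lemma IV.3 and (10)–(12) give
$$
\int|L_1-L_0|\,do\le\sum_{j=1}^qr_j2^{-j}+T(4q+2)2^{-q}\le(\sqrt2-1)+\tfrac12<1 .
$$
Here we used $4q+2\le8\cdot2^{q/2}$ and $2^{q/2}\ge16T$.

The total variation distance between the two laws is thus below $1/2$, also after averaging over the randomization. The events $|\hat f-f_\iota(0)|<\sigma_0q^{-\nu}$, $\iota=0,1$, are disjoint. Hence, for some $\iota$, the corresponding event fails with probability above $1/4$ under hypothesis $\iota$. This probability is an average over $y_0$, so some $y_0$ attains the bound. ∎

### C. Near sharpness for bounded noise

For the noise (9), the lower bound is $(\log T)^{-\nu}$, with $\nu$ arbitrarily close to one. A standard moment argument nearly matches it.

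**Proposition IV.4.** Let the noise in (8) be i.i.d., bounded, and centered, with known law. There are an experiment and an estimate such that $\mathbb E|\hat f-f(0)|\le C\log\log T/\log T$ for large $T$, uniformly over $f\in\mathcal L$ and $|y_0|\le\sigma_0$.

*Proof.* Let $|w_t|\le\bar w$ and $a=1+\sigma_0+\bar w$. Apply $u_t=-\hat y_t+ae_t$, with $e_t$ i.i.d. uniform on $[-1,1]$. Then $y_t=f(y_{t-1})-w_{t-1}+ae_{t-1}$. Conditionally on everything preceding $e_{t-1}$, the state $y_t$ is uniform on an interval that contains $[-1,1]$ and lies in $[-2a,2a]$.

Let $k$ be the largest odd integer with $(4k)!\le\sqrt T$, and consider the Jackson-type kernel
$$
K(y)=\left(\frac{\sin(k\arcsin(y/2a))}{y/2a}\right)^4 .
$$
This is a polynomial of degree below $4k$ with coefficients at most $C^k$ in modulus. On $[-2a,2a]$ it satisfies $0\le K\le\min\{k^4,(2a/y)^4\}$, and $K\ge k^4/C$ for $|y|\le1/k$. The conditional means of $K(y_t)$ and $|y_t|K(y_t)$ are therefore at least $k^3/C$ and at most $Ck^2$, respectively.

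Let $\hat K_t$ be obtained from $K$ by replacing each $y^j$ with $\chi_j(\hat y_t)$. Let $\hat f$ be the ratio of the averages, over odd $t$, of $(\hat y_{t+1}-u_t)\hat K_t$ and $\hat K_t$, clipped to $[-\sigma_0,\sigma_0]$.

Since $\hat y_{t+1}-u_t=y_t+f(y_t)+w_{t+1}$, the ratio of the averaged conditional means is within $C/k$ of $f(0)$. The deviations from these means are averages of martingale differences. By Lemma II.1, their root mean square is at most $C^k\sqrt{(4k)!/T}\le T^{-1/4+o(1)}$. The claim follows because $k$ is of order $\log T/\log\log T$. ∎

## V. Examples

### A. Example 1: open-loop data with Gaussian noise

Let $y_{t+1}=f(y_{t-\ell+1},\dots,y_t)+u_t$, where $f$ lies in a ball of a Gaussian RKHS, and take $\kappa_k=0$. Such an $f$ is bounded, so the trajectory is bounded whenever the initial condition is. Theorem III.2 then applies for every kernel bandwidth, every Gaussian noise variance, and every dither amplitude. The system may be chaotic or have several attractors.

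### B. Example 2: one plant structure, two sample complexities

Consider (8) with the noise (9) and $|y_0|\le\sigma_0$. If $f$ lies in a ball of a Gaussian RKHS, the feedback $\kappa_k=\mathrm{col}(-\hat y_s,0)$ keeps the trajectory bounded. By Theorem III.2, $\varepsilon^{-2-o(1)}$ samples then give accuracy $\varepsilon$ on any compact set.

If only $f\in\mathcal L$ is known, Theorem IV.1 shows that $\exp(\Omega(\varepsilon^{-1/\nu}))$ samples are needed for the same accuracy at a single point. The sensor and the actuator are the same in both cases, so the gap comes entirely from the prior class.

## VI. Conclusions

For the flat systems of Assumption 1, known sub-Gaussian measurement noise does not affect the exponent of the parametric rate. One bounded, dithered trajectory and a linear program give prediction error $T^{-1/2+o(1)}$, with a corresponding finite-horizon control guarantee. For Lipschitz dynamics with unknown initial state and smooth noise, no experiment achieves a polynomial worst-case rate, even in dimension one.

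Several questions remain open. The upper bound does not cover non-flat systems or unknown noise laws, and its constants are large. The lower bound concerns prediction from a specified state, so it does not exclude good output feedback without identification. Smoothness classes between the two studied here are also not settled.

## Appendix A: Proof of Proposition III.1

*Proof.* Assumption 1 and the recursion (1)–(2) give two properties of $\Phi$.

- **(P1)** $\Phi$ is entire in $e$. For every $\varrho$, it is bounded on $\Xi\times\{e\in\mathbb C^n:\|e\|_\infty\le\varrho\}$, uniformly over the system class.
- **(P2)** For real $e$, the component $\Phi_j$ depends only on $\xi,e_1,\dots,e_j$, and $a/b\le|\partial\Phi_j/\partial e_j|\le ab$.

We also need an elementary inequality. There is $C_1=C_1(n)\ge1$ such that every polynomial $W=\sum_{\alpha\in I_D}W_\alpha e^\alpha$ with $D\ge1$ satisfies
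$$
\sum_\alpha|W_\alpha|\le C_1^D\max_{\beta\in I_D}\Big|\int_{[-1,1]^n}e^\beta W(e)\,de\Big|. \tag{13}
$$
To see this, expand $W$ in orthonormal tensor Legendre polynomials. The moduli of the coefficients of each such polynomial sum to at most $C^D$.

Let $h\ne0$, and let $\mathfrak m$ denote the maximum on the right side of (4). Set $m=\lceil8n/\eta\rceil$ and $J=nd/m$. For $d\ge4/\eta$, we have $4J+2\le\eta d$. Let $\Lambda>1$ be a constant depending only on $n,b,\eta$, to be specified in Step 3.

**Step 1: Large virtual inputs.** For $S\in[1,\infty)^n$, let $E_S=\prod_j[-2bS_j/a,\,2bS_j/a]$. Call $S$ *admissible* if
$$
|\Phi_j(\xi,e_1,\dots,e_{j-1},0)|\le S_j\quad\text{for all }j\in[n],\ \xi\in\Xi,\ e\in E_S .
$$
By (P1), the left side is bounded in terms of $S_1,\dots,S_{j-1}$ alone. We can therefore choose constants $S_1^0,\dots,S_n^0\ge1$, in this order, so that all grid points
$$
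S(i)=(S_1^0\Lambda^{i_1},\dots,S_n^0\Lambda^{i_n}),\qquad i\in[m]^n,
$$
are admissible. The grid does not depend on $h$, $\mu$, or $d$.

Let $S$ be admissible, fix $\xi$, and draw $e$ uniformly from $E_S$. Put $\zeta_j=\Phi_j(\xi,e)/S_j$. By (P2), given $e_1,\dots,e_{j-1}$, the variable $\zeta_j$ is a monotone function of $e_j$. Its range contains $[-1,1]$ and lies in $[-3b^2,3b^2]$, and its density on this range is at least $1/(4b^2)$. Hence
$$
\zeta\in[-3b^2,3b^2]^n,\quad\text{and $\zeta$ has density at least $(4b^2)^{-n}$ on $[-1,1]^n$.} \tag{14}
$$
These bounds do not depend on $S$ or $\xi$.

**Step 2: A scale at which few monomials matter.** For $i\in\mathbb Z^n$, let
$$
L(i)=\log_\Lambda\max_\alpha|h_\alpha|S(i)^\alpha .
$$
This is a maximum of affine functions with slopes in $[0,d]^n$. Along each coordinate line of the grid, its second differences are therefore nonnegative and sum to at most $d$. Averaging over the grid yields a point $i\in[m]^n$ at which
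$$
L(i+1_j)+L(i-1_j)-2L(i)\le nd/m=J\quad\text{for all }j,
$$
where $1_j$ is the $j$th unit vector.

Fix $S=S(i)$ and $V=\Lambda^{L(i)}$, and let $\alpha^\star$ attain the maximum defining $L(i)$. Since $L(i\mp1_j)\ge L(i)\mp\alpha_j^\star$, we obtain
$$
L(i\pm1_j)\le L(i)\pm\alpha^\star_j+J .
$$
Define $\tilde h(\zeta)=h(S_1\zeta_1,\dots,S_n\zeta_n)/V$. Its coefficients obey $\log_\Lambda|\tilde h_\alpha|\pm\alpha_j\le L(i\pm1_j)-L(i)$. It follows that
$$
|\tilde h_{\alpha^\star}|=1,\qquad|\tilde h_\alpha|\le\min\{1,\Lambda^{J-\|\alpha-\alpha^\star\|_\infty}\}. \tag{15}
$$

**Step 3: A low-degree instrument.** Let $\omega_j$ be the largest even integer not exceeding $\max\{0,\alpha_j^\star-2J\}$. The monomials of $\tilde h$ with $\|\alpha-\alpha^\star\|_\infty\le2J$ sum to $\zeta^\omega P(\zeta)$ for a polynomial $P$. This polynomial has degree at most $4J+2\le\eta d$ in each variable. Its coefficients have modulus at most one, with equality for at least one of them. By (15), the coefficients of $\tilde h-\zeta^\omega P$ have modulus at most $\Lambda^{-J}$.

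Since $\omega$ is even,
$$
\tilde hP=(\zeta^{\omega/2}P)^2+(\tilde h-\zeta^\omega P)P .
$$
By (13) and the Cauchy–Schwarz inequality, the first term has mean at least $C_1^{-2d}$ on $[-1,1]^n$. It is nonnegative everywhere. Together with (14), this gives a constant $C_0\ge1$, depending only on $n$ and $b$, such that for every $\xi$,
$$
\mathbb E(\tilde hP)(\zeta)\ge C_0^{-d}-C_0^d\Lambda^{-J}.
$$
Because $C_0$ does not depend on the grid, we may take $\Lambda=(2C_0^2)^{m/n}$. Then $\Lambda^{-J}=(2C_0^2)^{-d}$, and the expectation is at least $C_0^{-d}/2$.

Define
$$
G(e)=\int_\Xi(\tilde hP)\big(\Phi_1(\xi,e)/S_1,\dots,\Phi_n(\xi,e)/S_n\big)\,d\mu(\xi).
$$
The mean of $G$ over $E_S$ is at least $C_0^{-d}/2$. Hence there is $e^\star\in E_S$ with
$$
G(e^\star)\ge C_0^{-d}/2. \tag{16}
$$
On the other hand, expanding $P$ and using $S_j\ge1$ gives
$$
\Big|\int_{[-1,1]^n}e^\beta G(e)\,de\Big|\le(d+1)^n\,\mathfrak m/V,\qquad\beta\in I_{d^2}. \tag{17}
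$$

**Step 4: From the small dither to the virtual input.** Choose a constant $\varrho\ge1$ such that $[-\varrho,\varrho]^n$ contains $E_S$ for every grid point, and put $B=C_1\varrho^n$. The coefficients of $\tilde h$ and $P$ have modulus at most one. By (P1), $G$ is therefore entire and satisfies $|G|\le C_2^d$ on the complex polydisc of radius $4B\varrho$, for a constant $C_2$.

Let $G_D$ be the Taylor polynomial of $G$ with exponents in $I_D$. Cauchy's estimates give
$$
|G-G_D|\le\tau:=n2^nC_2^d(4B)^{-D}\quad\text{on }[-\varrho,\varrho]^n .
$$
For $D\le d^2$, applying (13) to $G_D$ and using (17), we obtain
$$
G(e^\star)\le B^D\Big(\frac{(d+1)^n\mathfrak m}V+\tau\Big)+\tau
\le B^D\,\frac{(d+1)^n\mathfrak m}V+n2^{n+1}C_2^d4^{-D}.
$$
Take $D=C_3d$, with an integer constant $C_3$ so large that the last term is at most $C_0^{-d}/4$. The requirement $D\le d^2$ holds for $d\ge d_0:=\max\{C_3,4/\eta\}$. Comparison with (16) gives
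$$
V\le4C_0^dB^{C_3d}(d+1)^n\,\mathfrak m\le C^d\,\mathfrak m .
$$
Finally, $S_j\ge1$ implies $\max_\alpha|h_\alpha|\le V$, which proves (4). ∎
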